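# WHEN MICROBATCH BIASES CANCEL: CLASS LABELS AND THREE SCALING LAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recomputing a shared statistic inside each microbatch shifts the expected gradient through two mechanisms, self-inclusion and nonlinear plug-in bias. The two can have opposite signs, so a loss might couple its examples and still be insensitive to the microbatch size $b$. We determine which smooth losses have this property on an open set of data distributions. The answer depends on whether the statistic encodes class labels. If it does not, the two biases cancel only for additive losses. In general, the microbatch gap is $o(b^{-2})$ exactly when the loss has one form: shuffle the batch, keep the first example of each class, score the surviving list, and average over shuffles. The gap is then exponentially small. Consequently, for every smooth loss and a dense open set of distributions, the gap decays like $1/b$, like $1/b^2$, or at least exponentially, and all three cases occur. The proof shows that the first two bias coefficients generate an infinite system of differential equations, whose solutions are spanned by Plackett–Luce ranking probabilities.

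## 1 INTRODUCTION

Gradient accumulation reproduces a large-batch update whenever the loss is an average of per-example terms. Reward normalization, Smooth F1 and mean–volatility objectives instead evaluate each example against a statistic of the batch. Anonymous (2026) calls the examples defining that statistic its *scope*. That work shows that narrowing the scope from $B$ examples to $b$ shifts the mean update, to leading order, by $1/b-1/B$ times the sum of a self-inclusion term and a plug-in term.

Consider a batch of 128 examples, 64 from each of two classes, split at random into four microbatches. A class-balanced loss divides by class frequencies estimated from the same examples, so both mechanisms are present. Yet its mean-gradient gap is below $10^{-9}$ times the largest per-example gradient norm. The two mechanisms cancel, and every higher-order correction vanishes too.

We ask which losses behave this way. Requiring cancellation to survive small changes in the data distribution leaves a family that can be written down completely. Its members use at most one example from each class at a time.

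**Related work.** Bias expansions for plug-in estimators go back to von Mises (1947) and are available to high order (Withers & Nadarajah, 2009). They compute the bias of a given functional, whereas we recover the functional from the vanishing of its bias. For data taking two values, this inverse problem is the local saturation problem for Bernstein polynomials, and its only solutions are affine (Bajšanski & Bojanić, 1964; Adell et al., 2025). Nonlinear solutions appear once the data take three values. Appendix A gives a fuller comparison and credits the ingredients of the proof.

**Contributions.**

- **A converse to microbatch scaling.** If the statistic encodes no class label, first-order cancellation forces the loss to be additive (Theorem 1).
- **All losses insensitive to scope.** A gap of $o(b^{-2})$, an exponentially small gap, and a representation by first class representatives are equivalent (Theorem 2).
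- **Three scaling laws.** Outside a nowhere dense set of distributions, the only polynomial rates are $1/b$ and $1/b^2$ (Corollary 1). On finite data we also describe all losses with first-order cancellation (Proposition 2).

## 2 SHARED STATISTICS AND ROBUST CANCELLATION

We first define the gap and the set of distributions on which it should vanish.

### 2.1 The objective and its scope gap

Rows lie in a compact metric space $X$, which may be finite. A population is a probability measure $P$ on $X$, and populations carry the weak topology. For a continuous row statistic $m:X\to\mathbb R^d$, let

$$a(P)=\int m\,dP,\qquad G(P)=\int \ell\big(x,a(P)\big)\,P(dx). \tag{1}$$

We assume that all derivatives of $\ell$ in $a$, including order zero, exist and are jointly continuous on $X\times V$ for an open set $V\subseteq\mathbb R^d$. A batch is evaluated at its empirical distribution. If its statistic falls outside $V$, as when a class is absent, any measurable convention is allowed. We require only that values on batches of size $b$ be bounded by a polynomial in $b$.

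Equation 1 covers gradients as well as losses. At fixed parameters $\theta$, a coordinate of the gradient is

$$\int\big[\partial_{\theta_j}\ell(x,a)+\nabla_a\ell(x,a)^\top\dot a\big]\,dP,\qquad \dot a=\int\partial_{\theta_j}m\,dP.$$

This has the form (1) with statistic $(m,\partial_{\theta_j}m)$. Every result below therefore applies to each gradient coordinate that meets the same regularity assumptions.

Fix $K\ge2$, draw $B=Kb$ independent rows from $P$, and split them into $K$ microbatches. Write $P_b$ for the empirical distribution of $b$ independent rows. The expected difference between the accumulated and global values is

$$\Delta_b(P)=\mathbb E\,G(P_b)-\mathbb E\,G(P_B).$$

For $a(P)\in V$, Taylor expansion gives

$$\Delta_b(P)=\Big(\frac1b-\frac1B\Big)\beta_1(P)+\Big(\frac1{b^2}-\frac1{B^2}\Big)\beta_2(P)+O(b^{-3}), \tag{2}$$

with $\beta_1,\beta_2$ continuous in $P$ (Appendix B.1). The first coefficient is the sum identified by Anonymous (2026):

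$$\beta_1=\underbrace{\operatorname{tr}\operatorname{Cov}(\nabla_a\ell,m)}_{\beta_{\rm coup}}+\underbrace{\tfrac12\operatorname{tr}\big(\mathbb E[\nabla_a^2\ell]\operatorname{Cov}(m)\big)}_{\beta_{\rm plug}}.$$

### 2.2 Labels, classes and regions

A *label* is a function $u_0+u^\top m(x)$ that takes only the values 0 and 1 on $X$. Two rows are in the same *class* if all labels agree on them. The labels span a space of dimension at most $d+1$, so there are finitely many classes $X_1,\dots,X_k$, each open and closed. If $X$ is connected, then $k=1$. We write $w_j=P(X_j)$ and $Q_j=P(\cdot\mid X_j)$.

Cancellation at a single population says little about the loss. For example, $G=(a-a_0)^{2r}$ has a gap of order $b^{-r}$ whenever $a(P)=a_0$ and $m$ has positive variance. We therefore work on open sets.

Call $P$ *admissible* if $a(P)\in V$ and every $w_j>0$. A *region* is a nonempty convex open set of admissible populations. Regions may be arbitrarily small. On a finite dataset, all sufficiently slight reweightings of the rows form one.

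We next ask which losses have a small gap throughout a region.

## 3 WHEN THE TWO BIASES CANCEL

We begin with the simplest cancellation and then show how far it extends. Appendix B contains the proofs.

### 3.1 Warm-up: a class mean

Let a row have a score $s$ and a label $y\in\{0,1\}$. Take $m=y$ and $\ell=sy/a$, so that $G=\mathbb E[s\mid y=1]$. With $w=P(y=1)$,

$$\beta_{\rm coup}=-\frac{1-w}{w}\,G,\qquad \beta_{\rm plug}=\frac{1-w}{w}\,G.$$

If a batch without positives is scored zero, conditioning on the labels gives

$$\mathbb E\,G(P_b)=\big(1-(1-w)^b\big)G(P).$$

The only bias comes from missing the class altogether. Estimating $a$ on an independent batch would remove $\beta_{\rm coup}$ and thereby create a bias of order $1/b$.

### 3.2 Without labels, cancellation forces additivity

The warm-up uses a statistic that takes only two values. Some label of this kind is necessary.

**Theorem 1** (First-order rigidity)**.** *Suppose $k=1$. If $\beta_{\rm coup}+\beta_{\rm plug}=0$ throughout a region, then $G(P)=\int c\,dP$ on that region for a continuous function $c$.*

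Thus no smooth choice of row loss can balance the two mechanisms while retaining an interaction between rows. Adding further components to the statistic does not help unless they create a label.

### 3.3 First-representative losses

With several classes, more is possible. Draw independent rows from $P$ and discard each row whose class has already appeared. Let $Y_1,\dots,Y_k$ be the survivors in order of appearance. For a continuous function $c$ on ordered lists with one row from each class, define the *first-representative loss*

$$H_c(P)=\mathbb E\,c(Y_1,\dots,Y_k)=\sum_{\pi}\mathrm{PL}_\pi(w)\int c\;dQ_{\pi_1}\cdots dQ_{\pi_k}. \tag{3}$$

The sum runs over orderings of the classes, and

$$\mathrm{PL}_\pi(w)=\prod_{j=1}^k\frac{w_{\pi_j}}{w_{\pi_j}+\cdots+w_{\pi_k}}$$

is the Plackett–Luce probability of the ordering $\pi$ (Luce, 1959; Plackett, 1975). Additive losses score only $Y_1$. The class mean scores the survivor from the positive class.

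**Proposition 1** (Fixed-batch bound)**.** *Suppose $|c|\le M$, and assign batches that miss a class any value of magnitude at most $M$. Fix a global batch with class fractions $w_j>0$ and partition it uniformly at random into microbatches of size $b$. The expected microbatch average of $H_c$ differs from its global value by at most*

$$2M\sum_{j=1}^k(1-w_j)^b.$$

*The same bound holds for $|\mathbb E\,H_c(P_b)-H_c(P)|$ when $w_j=P(X_j)>0$. Both statements also hold for vector-valued $c$.*

For two balanced classes and $b=32$, the bound is $2^{-30}M$, which gives the figure in the Introduction. Our main result is the converse.

**Theorem 2** (Classification)**.** *For every $G$ of the form (1) and every region $\mathcal U$, the following are equivalent.*

*(a) $\Delta_b(P)=o(b^{-2})$ for every $P\in\mathcal U$.*

*(b) For every $P\in\mathcal U$, there is $\gamma>0$ such that $\Delta_b(P)=O(e^{-\gamma b})$.*

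*(c) $G=H_c$ on $\mathcal U$ for a continuous function $c$.*

*The function $c$ is unique.*

The reason two coefficients suffice is algebraic. View $G$ as a function of row weights $p_1,\dots,p_n$, and let

$$L_r=\sum_{i=1}^n p_i\,\frac{\partial^r}{\partial p_i^r}.$$

Vanishing of $\beta_1$ and $\beta_2$ means that $L_2$ and $L_3$ annihilate the loss. The product rule gives

$$L_rL_s-L_sL_r=(r-s)L_{r+s-1}, \tag{4}$$

so every higher $L_r$ annihilates it as well. Together with invariance under rescaling the weights, these equations leave a solution space of dimension exactly $n!$. The statistic then restricts the possible denominators of a solution, which reduces orderings of rows to orderings of classes.

### 3.4 Three scaling laws

Theorem 2 rules out a gap of exact order $b^{-3}$, or any higher power, throughout a region.

**Corollary 1** (Trichotomy)**.** *For every $G$ of the form (1), there is a dense open set of admissible populations at each of which exactly one of the following holds:*

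1. *$\Delta_b\sim\beta_1\,(1/b-1/B)$ with $\beta_1\neq0$;*
2. *$\Delta_b\sim\beta_2\,(1/b^2-1/B^2)$ with $\beta_2\ne0$;*
3. *$\Delta_b$ is exponentially small, and $G$ is a first-representative loss near that population.*

*When $k=1$, the second case is absent and the third means that $G$ is locally additive.*

The second case occurs with two classes. In the notation of the warm-up, take

$$G=\frac{1-w}{w}\operatorname{Var}(s\mid y=1).$$

Then

$$\mathbb E\,G(P_b)=G(P)\Big(1-\frac1{(bw)^2}\Big)+O(b^{-3}). \tag{5}$$

The upward bias of the estimated odds offsets the downward bias of the sample variance, but only to first order.

On finite data, every first-order cancellation has this structure. For a distribution with free coordinates $q_i$, let $\mathcal A=\sum_{i,j}(q_i\delta_{ij}-q_iq_j)\partial_i\partial_j$.

**Proposition 2** (First-order cancellation with labels)**.** *Let $X$ be finite. Then $\beta_1=0$ on a region if and only if, near each of its points, $G$ is a finite sum of terms $\phi(w)\,\psi_1(Q_1)\cdots\psi_k(Q_k)$ of the following kind. Each $\psi_j$ is a polynomial with $\mathcal A\psi_j=-e_j(e_j-1)\psi_j$ for an integer $e_j\geq1$. The function $\phi$ is smooth, homogeneous of degree zero, and satisfies*

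$$\sum_j w_j\frac{\partial^2\phi}{\partial w_j^2}=\phi\sum_j\frac{e_j(e_j-1)}{w_j}. \tag{6}$$

We now apply these results to common training objectives.

## 4 EXAMPLES

**Mean–volatility.** The statistic is $m=(r,r^2)$ for a return $r$. A nonconstant quadratic takes values in $\{0,1\}$ at no more than four points, so $k=1$ once five distinct returns occur. Theorem 1 then applies to every smooth loss that shares these two moments. Unless the loss is additive on some region, its gap has exact order $1/b$ on a dense open set. The same holds for normalization of rewards that take at least five values.

**Token averages and Smooth F1.** Both are ratios $\int s\,dP/\int t\,dP$, so the denominator alone can serve as the shared statistic. If $t$ takes at least three values, then $k=1$ and cancellation requires the ratio to be additive. Averaging over unmasked rows is a class mean and has an exponentially small gap. A non-additive average over the tokens of sequences with three or more lengths has a first-order gap on a dense open set.

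**Binary rewards.** Let $r\in\{0,1\}$ have mean $\mu$, and weight a score-gradient coordinate $s\in[-1,1]$ by $h(\mu)(r-\mu)$. The update is

$$G=h(\mu)\,\mu(1-\mu)\,\big(\mathbb E[s\mid r=1]-\mathbb E[s\mid r=0]\big).$$

The two Plackett–Luce probabilities are $\mu$ and $1-\mu$. By Theorem 2, the gap is exponentially small throughout a region exactly when $h(\mu)=\alpha/\mu+\alpha'/(1-\mu)$ there. Dividing by the mean or the variance qualifies. Dividing by the standard deviation does not. This special case can also be derived from the finite-group formulas of Davis & Recht (2025).

**Ranking and metric learning.** The squared AUC surrogate compares one positive with one negative, so it has the form (3). With several classes, the inner product between an anchor's embedding and the mean embedding of all other classes, averaged over anchors, is $\mathbb E\langle z(Y_1),z(Y_2)\rangle$. It too has an exponentially small gap. Using the mean embedding of the anchor's own class requires two draws from one class and gives $\beta_1=\sum_j\operatorname{tr}\operatorname{Cov}(z\mid X_j)$.

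## 5 DISCUSSION

Sensitivity to statistic scope can be read from the form of a loss. A first-representative loss needs no global statistic to preserve its mean update, provided each microbatch is likely to contain every class. Every other smooth loss has a gap of order at least $1/b^2$ somewhere in the region. Without labels, the $1/b-1/B$ law is the exact generic rate wherever the loss is not locally additive.

Three limits apply. First, the results concern means, so microbatching a first-representative loss can still change gradient variance. Second, the necessity statements are asymptotic in $b$ under independent sampling, while Proposition 1 holds for every fixed batch. Third, rules that use the batch size explicitly, such as leave-one-out baselines and Bessel's correction, fall outside (1). The classification explains why such rules, or a global statistic, are needed for losses outside the family (3).

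## REFERENCES

J. A. Adell, D. Cárdenas-Morales, and A. J. López-Moreno. On the rates of pointwise convergence for Bernstein polynomials. *Results in Mathematics*, 80:85, 2025.

Anonymous. When microbatching changes the training rule: Statistic scope and gradient bias. Submission to ICLR 2027, 2026.

B. Bajšanski and R. Bojanić. A note on approximation by Bernstein polynomials. *Bulletin of the American Mathematical Society*, 70, 1964.

G. Baxter, R. A. Blythe, and A. J. McKane. Exact solution of the multi-allelic diffusion model. *Mathematical Biosciences*, 209, 2007. arXiv:q-bio/0508045.

D. Davis and B. Recht. What is the objective of reasoning with reinforcement learning? arXiv:2510.13651, 2025.

B. Feigin and D. Fuchs. Homology of the Lie algebra of vector fields on the line. *Functional Analysis and Its Applications*, 14, 1980.

B. Feigin, A. Kanel-Belov, and A. Khoroshkin. On Noetherianity of tensor modules and homology of subalgebras of vector fields. arXiv:2211.08510, 2022.

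R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.

R. L. Plackett. The analysis of permutations. *Applied Statistics*, 24, 1975.

R. P. Stanley. Hilbert functions of graded algebras. *Advances in Mathematics*, 28, 1978.

R. von Mises. On the asymptotic distribution of differentiable statistical functions. *Annals of Mathematical Statistics*, 18, 1947.

C. S. Withers and S. Nadarajah. Analytic bias reduction for $k$-sample functionals. arXiv:0903.2889, 2009.

## A RELATED WORK ON VANISHING PLUG-IN BIAS

If $X$ has $n$ points and $m$ is the one-hot encoding, (1) includes every smooth function $f$ on the simplex, and $\mathbb E f(P_b)$ is its Bernstein polynomial. For $n=2$, an error of $o(1/b)$ on an interval forces $f$ to be affine there (Bajšanski & Bojanić, 1964). The error inside that interval is then exponentially small (Adell et al., 2025). Theorem 2 gives the counterpart for smooth functions in every dimension. The threshold becomes $o(b^{-2})$, and the solution space has dimension $n!$. Equation 5 shows that the lower threshold no longer suffices when $n\ge3$. We know of no earlier version of this classification.

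Plackett–Luce probabilities describe the reversed order of allele extinctions in the neutral Wright–Fisher diffusion (Baxter et al., 2007, Eq. 45, who credit the formula to Littler). It is therefore known that they solve the first-order equation, since that diffusion has generator proportional to $\mathcal A$. The polynomial eigenvalues of $\mathcal A$ are also classical. We show that the second bias coefficient singles these probabilities out among all local solutions.

Equation 4 is the bracket of the Witt algebra. Weighted power sums also arise as leading terms of its action on tensor modules (Feigin & Fuchs, 1980; Feigin et al., 2022), and Lemma 1 uses the same device to count solutions.

Table 1: Results on small microbatch or plug-in bias.

| Work | Data | Conclusion |
|---|---|---|
| Anonymous (2026) | finite population | leading bias of a given loss |
| Davis & Recht (2025) | binary rewards | exact objective of a given advantage rule |
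| Bajšanski & Bojanić (1964); Adell et al. (2025) | two values | locally affine functions are the only ones with $o(1/b)$ bias, and their bias is exponentially small |
| This paper | any compact row space | all smooth losses with $o(b^{-2})$ gap, and three generic rates |

## B PROOFS FOR SECTIONS 2 AND 3

### B.1 The expansion and the fixed-batch bound

**Equation 2.** Let $\delta=a(P_b)-a(P)$. By Hoeffding's inequality, $a(P_b)$ stays in a fixed closed ball in $V$ around $a(P)$ except with exponentially small probability. Also $\mathbb E|\delta|^6=O(b^{-3})$. Up to $O(b^{-3})$ in expectation, we may therefore replace $G(P_b)$ by

$$\sum_{|\alpha|\le5}\frac{\delta^\alpha}{\alpha!}\int\partial_a^\alpha\ell\big(x,a(P)\big)\,P_b(dx).$$

Each term is a product of sample means. Grouping equal sample indices shows that its expectation is a polynomial in $1/b$. The coefficients are polynomials in $P$-integrals of jointly continuous functions of $(x,a(P))$, so they are continuous in $P$. The terms with $|\alpha|=1,2$ give the stated $\beta_1$. Subtracting the expansion at $B$ proves (2). ∎

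**Proposition 1.** Shuffle a batch that contains every class. Given the first $j$ representatives, the next is uniform among the rows of the unseen classes, by symmetry. The same is true for independent draws from that batch. Hence $H_c$ of a batch is the average of $c(Y_1,\dots,Y_k)$ over its shuffles.

Now shuffle the global batch, and let $S_1$ be the collection of its first $b$ rows. The global value is $\mathbb E\,c(Y)$, and the expected microbatch average is $\mathbb E\,H_c(S_1)$. If $S_1$ contains every class, then all representatives lie in $S_1$, so $\mathbb E[c(Y)\mid S_1]=H_c(S_1)$. Otherwise these quantities differ by at most $2M$. Class $j$ is missed with probability at most $(1-w_j)^b$, which gives the bound. For the population statement, replace the shuffled global batch by an infinite independent sequence. ∎

### B.2 Reduction to finitely many rows

Fix a region $\mathcal U$. Build a finite set $F_0\subseteq X$ in three steps.

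1. Include the support of a finitely supported member of $\mathcal U$. Such members are dense, and their supports meet every class.
2. Include points whose $m$-values affinely span $m(X)$.
3. Only finitely many functions $u_0+u^\top m$ on $X$ are $\{0,1\}$-valued at the points of step 2. For each that is not a label, include a point where it is neither 0 nor 1.

Let $F=\{x_1,\dots,x_n\}\supseteq F_0$, and identify points with their indices. Write $p_A=\sum_{i\in A}p_i$. Define

$$f(p)=G\Big(\sum_i\frac{p_i}{p_F}\,\delta_{x_i}\Big)$$

on the set $\Omega$ of $p\in(0,\infty)^n$ for which this population lies in $\mathcal U$. The set $\Omega$ is a nonempty convex open cone. The function $f$ is smooth and homogeneous of degree zero, so $L_1f=0$.

Let $W=\{v\in\mathbb R^n:\sum_i v_i=0,\ \sum_i v_im(x_i)=0\}$. Moving along $W$ fixes the total weight and the statistic. By (1), $f$ is affine in these directions:

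$$(v\cdot\partial)^2f=0\qquad(v\in W). \tag{7}$$

The space $W^\perp$ consists of the restrictions to $F$ of the functions $u_0+u^\top m$. By step 3,

$$\textstyle\sum_{i\in A}v_i=0\ \text{ for all } v\in W\quad\Longrightarrow\quad A\text{ is a union of classes of }F. \tag{8}$$

**The bias operators.** For any smooth $f$ homogeneous of degree zero, the bias coefficients at $p_F=1$ are

$$\beta_1=\tfrac12L_2f,\qquad \beta_2=\tfrac18L_2^2f-\tfrac1{12}L_3f-\tfrac12L_2f. \tag{9}$$

To see this, put $\sigma_r(\xi)=\sum_ip_i\xi_i^r$. For a polynomial $R$ in $\xi$, let $[R]$ be the operator obtained by replacing $\xi$ with $\partial$, keeping coefficients on the left. One draw has second and third cumulant forms

$$\kappa_2=\sigma_2-\sigma_1^2,\qquad\kappa_3=\sigma_3-3\sigma_1\sigma_2+2\sigma_1^3.$$

Taylor expansion in the empirical frequencies gives $\beta_1=\frac12[\kappa_2]f$ and $\beta_2=\frac16[\kappa_3]f+\frac18[\kappa_2^2]f$.

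A derivative of $f$ of order $q$ is homogeneous of degree $-q$. For $R$ homogeneous of degree $q$ in $\xi$, Euler's identity therefore gives

$$[\sigma_1^jR]f=(-q)(-q-1)\cdots(-q-j+1)\,[R]f.$$

The product rule gives $[\sigma_2^2]=L_2^2-2L_3$. Hence

$$[\kappa_2]f=L_2f,\qquad[\kappa_3]f=(L_3+6L_2)f,\qquad[\kappa_2^2]f=(L_2^2-2L_3-12L_2)f,$$

which proves (9). By homogeneity, $\beta_1=0$ on $\mathcal U$ implies $L_2f=0$ on all of $\Omega$. If also $\beta_2=0$, then $L_3f=0$ on $\Omega$.

### B.3 Three lemmas

**Lemma 1** (Solution space)**.** *On a nonempty convex open set $\Omega\subseteq(0,\infty)^n$, the smooth solutions of $L_1f=L_2f=L_3f=0$ have as a basis the $n!$ functions $\mathrm{PL}_\pi(p)$.*

*Proof.* Each $\mathrm{PL}_\pi$ is homogeneous of degree zero. Its bias is exponentially small by Proposition 1, applied with every point in its own class. By (9), it solves the equations.

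Set $p_{\pi_j}=t^j$ and let $t\downarrow0$. Then $\mathrm{PL}_\pi\to1$ and all the other probabilities tend to zero. The functions are thus linearly independent. Being rational, they remain so on $\Omega$.

It remains to bound the dimension by $n!$. By (4), $L_2L_r-L_rL_2=(2-r)L_{r+1}$, so any solution satisfies $L_rf=0$ for all $r\ge1$.

For fixed $p>0$, the forms $\sigma_1,\dots,\sigma_n$ have no common zero in $\mathbb C^n\setminus\{0\}$. Indeed, let $z_1,\dots,z_s$ be the distinct nonzero coordinate values of such a zero, with total weights $q_1,\dots,q_s>0$. Then $\sum_jq_jz_j^r=0$ for $r=1,\dots,s$, contradicting the invertibility of a Vandermonde matrix.

We use the following standard fact (Stanley, 1978). If $n$ forms of degrees $d_1,\dots,d_n$ in $n$ variables have no nonzero common complex zero, the quotient of the polynomial ring by their ideal has Hilbert series $\prod_r(1+t+\cdots+t^{d_r-1})$. Here $d_r=r$. The quotient therefore has a basis of $n!$ monomials and vanishes in degree $N=\binom n2+1$.

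For each multi-index $\alpha$, the equation $\partial^\alpha L_rf=0$ expresses $[\xi^\alpha\sigma_r]f$ as a constant-coefficient combination of derivatives of lower order. Fix $p^0\in\Omega$, and suppose that the $n!$ derivatives of $f$ indexed by a monomial basis at $p^0$ vanish there. Induction on the order shows that all derivatives of $f$ vanish at $p^0$.

At every $p\in\Omega$, the products $\xi^\alpha\sigma_r$ of degree $N$ span all forms of degree $N$. A surjective matrix depending continuously on $p$ has a continuous right inverse. Each derivative of $f$ of order $N$ is thus a combination of lower-order derivatives with continuous coefficients.

Along any segment from $p^0$, the vector of derivatives of order below $N$ consequently solves a homogeneous linear ordinary differential equation with zero initial value. Hence $f=0$ on $\Omega$. So $n!$ linear functionals determine a solution. ∎

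**Lemma 2** (From rows to classes)**.** *If $f$ is a linear combination of Plackett–Luce probabilities on $F$ and satisfies (7), then $f=H_c$ for a unique function $c$ on ordered lists with one point from each class of $F$.*

*Proof.* In lowest terms, the denominator of $f$ is a product of forms $p_A$. Suppose $p_A$ occurs with exponent $e\geq1$. Write $f=g/p_A^e$, where $g$ is regular and nonzero at a generic point of the hyperplane $p_A=0$. At such a point, the rational function $p_A^{e+2}(v\cdot\partial)^2f$ equals

$$e(e+1)\Big(\sum_{i\in A}v_i\Big)^2g.$$

Equation 7 holds as an identity of rational functions, so $\sum_{i\in A}v_i=0$ for all $v\in W$. By (8), $A$ is a union of classes.

We show by induction on $k$ that any Plackett–Luce combination with such a denominator equals some $H_c$. Separating the first element of the ordering gives

$$f=\sum_{i}\frac{p_i}{p_F}\,f_i,$$

where $f_i$ is a Plackett–Luce combination on $F\setminus\{i\}$. All the $f_i$ are bounded on the positive orthant, so $f_i=\lim_{p_i\to\infty}f$.

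Factor the denominator of $f$ as $D'D''$, where $D'$ collects the forms containing $p_i$. Then $D'$ is monic in $p_i$, and $D''$ contains no variable from the class of $i$. The finite limit $f_i$ is therefore a polynomial divided by $D''$.

It follows that $f_i$ is a polynomial in each remaining variable from the class of $i$. Since it is bounded on the positive orthant, it does not depend on those variables. If $k=1$, it is constant and we are done.

Otherwise, send those variables to zero one at a time. Each Plackett–Luce probability tends to zero or to a Plackett–Luce probability on the remaining points. Thus $f_i$ satisfies the induction hypothesis on the other $k-1$ classes, and $f_i=H_{c_i}$. Setting $c(x_i,y_2,\dots,y_k)=c_i(y_2,\dots,y_k)$ gives $f=H_c$.

For uniqueness, note that the rational function $H_c$ is determined by its values on $\Omega$. Give $y_j$ weight $t^j$ and every other point weight $t^{k+1}$. As $t\downarrow0$, $H_c$ tends to $c(y_1,\dots,y_k)$. ∎

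**Lemma 3** (Passing to all populations)**.** *Suppose that for every finite $F\supseteq F_0$ there is $c_F$ with $f=H_{c_F}$ on $\Omega$. Then $G=H_c$ on $\mathcal U$ for a unique continuous $c$.*

*Proof.* If $F\subset F'$, send the additional weights to zero. Continuity and the uniqueness argument above show that $c_{F'}$ restricts to $c_F$. This defines a unique $c$ such that $G=H_c$ at every finitely supported member of $\mathcal U$.

To prove that $c$ is continuous, fix one such member $\sum_jw_j^0Q_j$. For $x\in X_1\times\cdots\times X_k$, put

$$P_{w,t,x}=\sum_jw_j\big((1-t_j)Q_j+t_j\delta_{x_j}\big).$$

A weak neighborhood contains a total-variation ball. So $P_{w,t,x}\in\mathcal U$ for all $x$, provided $w$ is near $w^0$ and the $t_j$ are small and positive. By (3), $G(P_{w,t,x})$ is a linear combination of the functions

$$\mathrm{PL}_\pi(w)\prod_{j\in A}t_j\prod_{j\notin A}(1-t_j),\qquad A\subseteq\{1,\dots,k\}.$$

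The coefficient for $A=\{1,\dots,k\}$ is $c(x_{\pi_1},\dots,x_{\pi_k})$.

These functions are linearly independent on the allowed set of $(w,t)$. Each coefficient is therefore a fixed linear combination of finitely many values $G(P_{w,t,x})$, and these values are continuous in $x$. Hence $c$ is continuous.

The classes are open and closed and have positive mass, so $H_c$ is continuous on $\mathcal U$. Density of finitely supported populations finishes the proof. ∎

### B.4 The main results

**Theorem 1.** We first allow any $k$. Suppose $\beta_1=0$ on $\mathcal U$, so that $L_2f=0$. Consider the ideal

$$I=\{R\in\mathbb C[\xi]:R(\partial)f=0\text{ on }\Omega\}.$$

With $\mathcal D=\sum_i\xi_i^2\,\partial/\partial\xi_i$, the product rule gives

$$R(\partial)L_2-L_2R(\partial)=(\mathcal DR)(\partial).$$

Thus $\mathcal DI\subseteq I$. By (7), $I$ contains $(v\cdot\xi)^2$ for every $v\in W$.

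Let $\xi$ be a common zero of $I$, and put $\xi_i(t)=\xi_i/(1-t\xi_i)$. Since $\xi_i'(t)=\xi_i(t)^2$, the $j$th derivative of $R(\xi(t))$ at zero is $(\mathcal D^jR)(\xi)$. This vanishes for every $R\in I$. Taking $R=(v\cdot\xi)^2$ yields the identity of rational functions

$$\sum_i\frac{v_i\,\xi_i}{1-t\xi_i}=0.$$

For each $z\neq0$, the residue at $t=1/z$ shows that $\sum_{i:\xi_i=z}v_i=0$. By (8), each such level set is a union of classes, so $\xi$ is constant on classes. Hilbert's Nullstellensatz now gives an integer $N'$ such that

$$(\partial_i-\partial_j)^{N'}f=0\quad\text{whenever }i,j\text{ are in the same class}. \tag{10}$$

If $k=1$, then (10) makes $f$ a polynomial in $p_1,\dots,p_{n-1}$ on the connected set $\Omega\cap\{p_F=1\}$. In these coordinates, $2\beta_1=[\kappa_2]f=\mathcal Af$. If $f$ has degree $e$, the degree-$e$ part of $\mathcal Af$ is $-e(e-1)$ times that of $f$. Hence $e\le1$, and $f=\sum_ip_ic_F(x_i)$ on the simplex. Lemma 3 completes the proof. ∎

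**Theorem 2.** Under (a), Equation 2 gives $\beta_1=\beta_2=0$ on $\mathcal U$. By (9), $L_1f=L_2f=L_3f=0$ for every finite $F\supseteq F_0$. Lemmas 1–3 give (c), with uniqueness.

Assume (c), and fix $P\in\mathcal U$. The region contains a neighborhood of $P$ defined by finitely many bounded continuous test functions. By Hoeffding's inequality, $P_b\in\mathcal U$ except with exponentially small probability. Since batch values are polynomially bounded, $\mathbb E\,G(P_b)-\mathbb E\,H_c(P_b)$ is exponentially small. Proposition 1, applied at $b$ and $B$, gives (b). Finally, (b) implies (a). ∎

**Corollary 1.** Among admissible populations, consider the open sets

$$O_1=\{\beta_1\ne0\},\qquad O_2=\operatorname{int}\{\beta_1=0\}\cap\{\beta_2\ne0\},\qquad O_3=\operatorname{int}\{\beta_1=\beta_2=0\}.$$

An open set that misses $O_1$ and $O_2$ lies in $O_3$, so their union is dense. Equation 2 handles $O_1$ and $O_2$. Every point of $O_3$ lies in a region contained in $O_3$, where Theorem 2 applies. If $k=1$, Theorem 1 shows that $O_2$ is empty. ∎

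**Equation 5.** Score batches without positives as zero. Given $T\ge1$ positives, the conditional mean of $G(P_b)$ is

$$\operatorname{Var}(s\mid y=1)\,\frac{(b-T)(T-1)}{T^2}=\operatorname{Var}(s\mid y=1)\Big(\frac{b-T}{T+1}-\frac{b-T}{T^2(T+1)}\Big).$$

For $T\sim\operatorname{Bin}(b,w)$, shifting the binomial sum gives

$$\mathbb E\,\frac{b-T}{T+1}=\frac{1-w}{w}\big(1-(1-w)^b\big).$$

Expanding around $T/b=w$, the second fraction has expectation $(1-w)/(w^3b^2)+O(b^{-3})$ over the event $T\geq1$. The event $T=0$ contributes only an exponentially small correction. This proves (5). ∎

**Proposition 2.** Take $F=X$, and let $w_j$ denote the total weight of class $j$. Suppose $\beta_1=0$. By (10), $f$ is locally a polynomial in $Q_1,\dots,Q_k$, with coefficients smooth and homogeneous of degree zero in $w$.

The operator $\mathcal A$ kills affine functions. For each $e\ge2$, it acts on degree-$e$ polynomials modulo lower degrees by the scalar $-e(e-1)$. These scalars are distinct and nonzero, so polynomials have an eigenbasis for $\mathcal A$. Expand $f$ in products of such basis elements.

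As a function of the weights in class $j$, $\psi_j$ satisfies

$$\sum_ip_i\partial_i\psi_j=0,\qquad\sum_ip_i\partial_i^2\psi_j=\frac{\mathcal A\psi_j}{w_j}.$$

The product rule then gives

$$L_2\Big(\phi\prod_j\psi_j\Big)=\Big(\sum_jw_j\frac{\partial^2\phi}{\partial w_j^2}-\phi\sum_j\frac{e_j(e_j-1)}{w_j}\Big)\prod_j\psi_j.$$

The products are linearly independent, so $L_2f=0$ forces (6) for each term. The same identity proves the converse. ∎
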